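# Limit-Sure Natural Ability Is Undecidable, but Decidable with a Bounded Number of Uncalibrated Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of a natural strategy counts its guards and ignores its probabilities. A strategy of fixed complexity may therefore approach success probability 1 just by making some actions rarer. We ask whether *some* complexity bound suffices for this. We prove that the question is undecidable, already for a reachability goal and a single agent who does not observe her past actions. It remains undecidable when her probabilities may be distorted within any fixed tolerance.

Our main result is that the question becomes decidable when one complexity bound must serve for *every* tolerance and the number of distinct lotteries per agent is given. This holds with hidden states, independently randomizing coalitions and fully informed opponents, and with no given bound on memory. With the number of lotteries in unary, the resulting variant of NatPATL is EXPTIME-complete, one operator with an LTL goal is 2EXPTIME-complete, and the variant of NatPATL\* is in 3EXPTIME.

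## 1 Introduction

Natural strategies (Jamroga, Malvone, and Murano 2019) are lists of guarded actions, intended to model plans that a person can follow. Berthon et al. (2024) added randomization and defined the logics NatPATL and NatPATL\* for stochastic multi-agent systems. Their operator $\langle\!\langle C\rangle\!\rangle_k^{\ge d}\psi$ asks for strategies of complexity at most $k$ that achieve $\psi$ with probability at least $d$.

Both numbers must be supplied, and a negative answer for one $k$ says nothing about the next. A designer would rather know whether *any* fixed list of rules can be made as reliable as desired. As probabilities do not count towards complexity, this is the question

$$\exists k\ \ \forall d<1:\quad \langle\!\langle C\rangle\!\rangle_k^{\ge d}\,\psi .$$

With the quantifiers exchanged, it contains the undecidable value 1 problem for probabilistic automata (Gimbert and Oualhadj 2010). That result does not settle our question, because it uses strategies whose memory grows as the error shrinks.

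Free probabilities also raise a modeling issue. A short list of rules may work only if one small probability lies between another one and its square. A person can do one thing rarely and another much more rarely, but can hardly maintain such a calibration. We show that calibration also governs decidability.

**Contribution.** We let an adversary raise each action probability to a power in $[1/\gamma,\gamma]$ before the action is drawn. Tolerance $\gamma=1$ means exact probabilities. A *lottery* is a non-Dirac distribution used by a strategy, and $h$ bounds the number of distinct lotteries per agent. It does not bound memory.

Theorem 1 shows that our question is undecidable for every fixed integer $\gamma\ge1$ and every $h\ge1$, including $h=\infty$. It needs no opponent, so for $\gamma=1$ it concerns the original semantics of NatPATL. Theorem 2 shows that for finite $h$ the question is decidable if the same $k$ must work for all $\gamma$. Its proof characterizes such strategies by a condition on end components that a tree automaton can check. Table 1 collects the results.

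| | One fixed tolerance, $h\ge1$ | Every tolerance, $h$ finite and unary |
|---|---|---|
| NatPATL syntax | undecidable | EXPTIME-complete |
| One operator, LTL goal | undecidable | 2EXPTIME-complete |
| NatPATL\* syntax | undecidable | in 3EXPTIME |

*Table 1: Model checking limit-sure natural ability against fully informed opponents, with no given complexity bound.*

**Outline.** Sections 2 and 3 give related work and notation. Section 4 defines the operators and Section 5 illustrates them. Section 6 proves the two theorems, Section 7 compares the operators, and Section 8 concludes.

## 2 Related Work

Berthon et al. (2024) study natural strategies of a given complexity. Berthon et al. (2026) study robust verification of PATL with a given memory bound.

Published decidability results for limit-sure winning restrict the model or fix the memory. Under perfect information, de Alfaro, Henzinger, and Kupferman (2007) solve concurrent reachability games, and Brice et al. (2026) treat teams without shared randomness. With hidden states, decidable classes include leaktight automata (Fijalkow et al. 2015) and a class of half-blind games with pure strategies (Kelmendi and Gimbert 2016). The closest work is that of Asadi et al. (2024), who prove NP-completeness for POMDPs with a fixed amount of memory. Ranking actions by rarity is an idea we take from their work and from concurrent games.

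For *almost-sure* winning, finite memory of unspecified size is decidable in POMDPs (Chatterjee, Chmelík, and Tracol 2016) and against a fully informed opponent (Chatterjee et al. 2014). We follow the latter paper in using alternating tree automata, and we detect end components with a gadget of Chatterjee, Jurdziński, and Henzinger (2003). Those methods depend only on which actions have positive probability. Our certificates extend them to vanishing probabilities, in the spirit of the cycle hierarchies of Freidlin and Wentzell (1984).

Strategies that do not see their own actions were studied for almost-sure and positive winning by Chatterjee and Doyen (2014). Our undecidability proof starts from min-plus automata (Krob 1994; Almagor, Boker, and Kupferman 2011).

## 3 Preliminaries

Let $\mathrm{Ag}$, $\mathrm{Ac}$ and $\mathrm{AP}$ be finite sets of agents, actions and propositions, and put $\kappa=|\mathrm{Ac}|$.

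**Concurrent Game Structures.** A stochastic concurrent game structure (CGS) is a tuple $\mathcal G=(\mathrm{St},\delta,\ell)$. Here $\mathrm{St}$ is finite, $\delta:\mathrm{St}\times\mathrm{Ac}^{\mathrm{Ag}}\to\mathrm{Dist}(\mathrm{St})$ is an explicit table of rational distributions, and $\ell:\mathrm{St}\to2^{\mathrm{AP}}$. We assume that every action is available in every state.

**Natural Strategies.** A natural strategy with recall is a finite list of rules. Each rule consists of a guard, which is a regular expression over Boolean formulas on $\mathrm{AP}$, and a distribution on $\mathrm{Ac}$. The last rule has guard $\top^*$ and a Dirac distribution. The agent follows the first rule that matches the history. The *complexity* of the strategy is the total length of its guards.

Agents draw their actions independently. Guards read only labels, so they see a past action only if the CGS records it.

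**Plans.** A *plan* for a coalition $C$ is a finite Moore machine that reads labels and outputs, for each $a\in C$, an action or an index in $\{1,\dots,h\}$. A *valuation* assigns a distribution to each agent and index.

By Kleene's theorem, a plan and a valuation give natural strategies with at most $h$ lotteries each, whose complexity depends only on the plan. Conversely, all such strategies of complexity at most $k$ arise from finitely many plans. For $h=\infty$, at most $k$ indices are needed.

**Parity Objectives.** A play wins a parity objective if the least priority seen infinitely often is even. Every LTL formula has a deterministic parity automaton with doubly exponentially many states and exponentially many priorities (Piterman 2007).

## 4 Limit-Sure Natural Ability

**Definition 1 (Distortion).** Let $\gamma\ge1$. A *$\gamma$-distortion* of $p\in\mathrm{Dist}(\mathrm{Ac})$ is a distribution

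$$p'(c)=\frac{p(c)^{\theta_c}}{\sum_{c'}p(c')^{\theta_{c'}}},\qquad\text{with all }\theta_c\in[1/\gamma,\gamma].$$

A *$\gamma$-adversary* against $C$ sees all states and past actions. At each step it chooses, possibly at random, the actions of the agents outside $C$ and a $\gamma$-distortion of each member's current distribution. The members then draw their actions independently.

With a common exponent, this is the probability weighting of Karmarkar (1978). The denominator lies in $[\kappa^{-\gamma},\kappa]$, so

$$p(c)^{\theta_c}/\kappa\ \le\ p'(c)\ \le\ \kappa^{\gamma}\,p(c)^{\theta_c}.\tag{1}$$

**Definition 2 (Semantics).** Fix $\mathcal G$, a state $s$, a coalition $C$, a path formula $\psi$ and $h\in\mathbb N\cup\{\infty\}$. Let $\mathrm{Win}(k,\gamma,\varepsilon)$ say that $C$ has natural strategies, each with complexity at most $k$ and at most $h$ lotteries, that achieve $\psi$ from $s$ with probability at least $1-\varepsilon$ against every $\gamma$-adversary. Then

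$$\begin{aligned}
\mathcal G,s&\models\langle\!\langle C\rangle\!\rangle_h^{\gamma}\,\psi&&\text{iff}\quad\exists k\ \forall\varepsilon>0:\ \mathrm{Win}(k,\gamma,\varepsilon),\\
\mathcal G,s&\models\langle\!\langle C\rangle\!\rangle_h^{\mathrm{rob}}\,\psi&&\text{iff}\quad\exists k\ \forall\gamma\ \forall\varepsilon>0:\ \mathrm{Win}(k,\gamma,\varepsilon).
\end{aligned}$$

For $C=\mathrm{Ag}$, the question of the introduction is exactly $\langle\!\langle C\rangle\!\rangle_\infty^{1}\psi$.

**Definition 3 (Syntax).** The state formulas of RNatPATL\* are

$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle C\rangle\!\rangle_h^{\mathrm{rob}}\psi,$$

where $p\in\mathrm{AP}$, $h\in\mathbb N$ is written in unary, and $\psi$ is an LTL formula over state formulas. In RNatPATL, $\psi$ has the form $\mathbf X\varphi$ or $\varphi\,\mathbf U\,\varphi'$.

## 5 Motivating Examples

**Example 1 (Closing a voting session).** At each step, a server silently registers a pending ballot with probability $1/2$. The voter must close her session after registration. A coercer may inspect the session once, and the voter loses if she closes at that step.

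No strategy wins with probability 1, and the coercer defeats every deterministic one. Now let the voter close with probability $\eta$ at each step. She closes almost surely, and the expected number of dangerous steps is at most 3. By (1), she loses with probability at most $3\kappa^\gamma\eta^{1/\gamma}$. So the robust operator holds with $h=1$.

**Example 2 (Resending).** Remove the coercer, and let the server silently drop half of the requests it processes. The voter may resend her ballot, but doing so while a request is pending voids the vote.

Suppose that at each step she resends with probability $\eta$ and closes with probability $\eta'$. She then resends about $\eta/\eta'$ times, each time at a risk of order $\eta$. This works when $\eta^2\ll\eta'\ll\eta$, a relation that distortion can destroy.

If resending is recorded in the label, she can instead close with small probability only in the step after a resend. It then suffices to make resending far rarer than that. Two uncalibrated lotteries are enough.

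## 6 Model Checking Complexity

### 6.1 One Fixed Tolerance

We first show that a CGS can impose linear inequalities on the logarithms of an agent's probabilities.

A *cost sequence* is a periodic sequence of maps $w_t:\mathrm{Ac}\to[0,\infty]$, each taking the value 0. The cost of a word $u_0\cdots u_m$ at position $t$ is $\sum_i w_{t+i}(u_i)$. For a regular $L\subseteq\mathrm{Ac}^+$, let $w(L)$ be the least cost of a word of $L$ at any position. If finite, it is attained by a word no longer than the period times the size of a DFA for $L$, because cycles can be cut out.

**Lemma 1.** *Given an integer $\gamma\ge1$ and finitely many pairs of regular languages $A_j,B_j\subseteq\mathrm{Ac}^+$, one can construct a CGS with one agent $a$, one proposition $\mathit{goal}$ and an initial state at which the following hold.*

1. *If $\langle\!\langle a\rangle\!\rangle_\infty^\gamma\mathbf F\mathit{goal}$ holds, then some cost sequence satisfies $\gamma^2w(A_j)<w(B_j)$ for all $j$.*
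2. *If there is such a sequence in which at most $h$ distinct maps $w_t$ are finite on more than one action, then $\langle\!\langle a\rangle\!\rangle_h^\gamma\mathbf F\mathit{goal}$ holds.*

*The same CGS works for all smaller tolerances.*

*Proof.* There are an absorbing goal state, an absorbing sink and, for each $j$, a hub together with DFAs for $A_j$ and $B_j$. Only the goal state has a nonempty label. Put $\lambda=1/(2\kappa^{\gamma+1})$; any smaller positive value would also do. The transitions are as follows.

- The initial state moves to a uniformly random hub.
- A hub stays put, enters its first DFA or enters its second DFA, each with probability $1/3$.
- A DFA state reads the agent's action with probability $\lambda$, and otherwise returns to its hub.
- On acceptance, the DFA for $A_j$ moves to the goal and the DFA for $B_j$ moves to the sink.

Call a stay in a DFA an *excursion*, and call it *successful* if it ends in acceptance.

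Before the goal is reached, a plan with a valuation prescribes a sequence of distributions $p_t$. It is periodic from some time $t_0\ge1$, and both $t_0$ and the period depend only on the plan. Let $\pi(L)$ be the maximum of $\prod_ip_{t+i}(u_i)$ over $t\ge t_0$ and $u\in L$. It too is attained by a word of bounded length. From time $t_0$ on, (1) gives two estimates for the DFA of $L$.

- If all exponents used in it are at least $\theta$, an excursion succeeds with probability at most $\sum_{m\ge1}(\lambda\kappa^{\gamma+1})^m\pi(L)^\theta\le\pi(L)^\theta$.
- If all are at most $\theta$, then from the hub, with probability at least $\beta\pi(L)^\theta$, the next excursion is a successful one into this DFA. Indeed, the play may wait for the right phase and then read an optimal word. The constant $\beta>0$ does not depend on the valuation.

Fix $j$, and put $x=\pi(A_j)^\gamma$ and $y=\pi(B_j)^{1/\gamma}$.

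For (1), choose one plan and a sequence of valuations whose error tends to 0. Let the adversary use exponent $\gamma$ in the $A$-automata and $1/\gamma$ in the $B$-automata. Let $f$ be the supremum of the probability of reaching the goal from hub $j$ at a time at least $t_0$. If $x=0$ then $f=0$. Otherwise

$$f\le(1-\beta y)\bigl(x+(1-x)f\bigr),\qquad\text{so}\qquad f\le\frac{x}{x+\beta y}.$$

The play is in hub $j$ at time $t_0$ with probability bounded away from 0. Hence eventually $x>0$, and $y/x\to0$.

Put $w_t(c)=\ln\bigl(\max p_{t_0+t}/p_{t_0+t}(c)\bigr)$. Optimal words have bounded length, so $w(L)$ and $-\ln\pi(L)$ are both infinite or differ by a bounded amount. Thus $w(B_j)/\gamma-\gamma w(A_j)\to\infty$ for every $j$. A late enough valuation gives the required cost sequence.

For (2), let $p_t(c)$ be proportional to $\eta^{w_t(c)}$, and take $t_0=1$. Then $\pi(L)=\Theta(\eta^{w(L)})$ as $\eta\to0$, so $x>0$ and $y/x\to0$. Against any adversary, the play almost surely reaches the goal or the sink. The same calculation, with the roles of $A_j$ and $B_j$ exchanged, bounds the probability of the sink from hub $j$ by $y/(y+\beta x)$. This tends to 0. ∎

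**Theorem 1.** *Fix an integer $\gamma\ge1$ and $h\in\{1,2,\dots,\infty\}$. It is undecidable whether $\mathcal G,s\models\langle\!\langle a\rangle\!\rangle_h^\gamma\mathbf F\mathit{goal}$, even if $a$ is the only agent and $\mathit{goal}$ is the only proposition.*

*Proof.* The following problem is undecidable (Krob 1994; Almagor, Boker, and Kupferman 2011). Given a nondeterministic automaton $\mathcal A$ over $\Sigma$ with integer transition weights, is there a nonempty word on which every accepting run has total weight at least 1? Let the weights lie in $[-D,D]$, with $D\ge1$.

By periodicity and the presence of zero-cost letters, $w(L\,\mathrm{Ac}^*L')=w(L)+w(L')$. So Lemma 1 can express any finite system of strict inequalities between sums of terms $w(L)$: concatenate the languages on each side in this way, and repeat the right side $\gamma^2$ times. We give a system that forces many costs to be nearly equal, so that costs can count.

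*The system.* The actions are the bits $0,1$ and the *markers* $\Sigma\cup\{\#,\triangleleft,\triangleright\}$. A *code* of $z=z_1\cdots z_m$, with $m\ge1$, is a word $\#\#\,b_1\cdots b_m\,\#\#$ with

$$b_i\in z_iz_i\,\bigl(\triangleleft\triangleleft\ \{0,1\}^+\ \triangleright\triangleright\ \{0,1\}\bigr)^{2D}.$$

The bit strings between $\triangleleft\triangleleft$ and $\triangleright\triangleright$ are *long fields*, and the other bits are *short fields*. With $N=Dm$, there are $2N$ fields of each kind. A field is *on* if it consists of 1s. We use the following regular languages.

- $\mathit{All}$: codes with all fields on.
- $\mathit{Long}$: codes with all long fields on.
- $\mathit{Drop}$: codes with all fields on, except possibly one long field.
- $\mathit{Run}$: codes of a word that has an accepting run, with weights $\omega_1,\dots,\omega_m$, such that at least $D+\omega_i$ long fields of each $b_i$ are on.
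- $\mathit{Bad}$: words $ccc$ and $c'cc''$, where $c$ is a marker and $c',c''\ne c$.

Write $\mu=w(\triangleleft\triangleleft1^+\triangleright\triangleright)$ and $\nu=w(\triangleright\triangleright1)$. The inequalities are

$$\begin{aligned}
w(\mathit{All})&<w(\mathit{Bad}),&&\text{(a)}\\
w(\mathit{All})&<w(\mathit{Long})+\mu,&&\text{(b)}\\
w(\mathit{All})&<w(\mathit{Drop})+\mu+\nu,&&\text{(c)}\\
w(\mathit{All})+\mu&<2\,w(\mathit{Run}).&&\text{(d)}
\end{aligned}$$

*From a word to a solution.* Suppose every accepting run on $z$ has weight at least 1. As one period, take a code of $z$ with long fields of length $2N+1$, followed by a separator 0. At field positions, 0 costs 0 and 1 costs 1. Elsewhere the prescribed letter costs 0. All other costs are infinite.

Every occurrence of a code with finite cost is aligned with a copy of this code. Hence $\mu=2N+1$, $\nu=1$, $w(\mathit{Bad})=\infty$, and

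$$w(\mathit{All})=2N\mu+2N,\quad w(\mathit{Long})=2N\mu,\quad w(\mathit{Drop})=w(\mathit{All})-\mu,\quad w(\mathit{Run})\ge(N+1)\mu .$$

So (a)–(d) hold, and Lemma 1(2) applies with a single lottery.

*From a solution to a word.* Take any solution. By (a), $w(\mathit{All})$ is finite. Choose a cheapest occurrence of a word of $\mathit{All}$, and let it be a code of $z$. Extend it by a zero-cost letter on each side, shifting it by a period if necessary. By (a), no factor in $\mathit{Bad}$ occurs in it, even after some letters are replaced by zero-cost ones.

Every marker of the code has cost 0. Otherwise, replacing it by a zero-cost letter would isolate its twin. Every zero-cost letter at a field position is a bit, since a marker there would be isolated or complete a triple. We can therefore reduce the cost of any set of fields to 0 and still have a code of $z$.

Let $x_i$ and $y_i$ be the costs of the long and short fields, so $x_i\ge\mu$ and $y_i\ge\nu$. Removing the cost of all short fields, (b) gives

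$$2N\nu\le\sum_i y_i<\mu .$$

Removing the cost of one long field, (c) gives $x_i<\mu+\nu$ for every $i$.

Suppose $z$ had an accepting run of weight at most 0. That run needs at most $N$ long fields to be on, so $w(\mathit{Run})\le N(\mu+\nu)$. Since $w(\mathit{All})\ge2N\mu$, inequality (d) gives $\mu<2N\nu$, a contradiction. So all accepting runs on $z$ have weight at least 1.

A positive instance thus satisfies the formula with $h=1$, and a negative instance violates it with $h=\infty$. This covers every $h\ge1$. ∎

For $\gamma=1$ and a given $k$, the one-agent question is a sentence of real arithmetic, hence decidable. It follows that the least sufficient $k$ has no computable bound in the size of the CGS.

### 6.2 Every Tolerance

The reduction compares how many rare actions two events require. With unbounded tolerance, such counts no longer matter, and only the ordering of the scales of rarity remains. Fix $C$ and a finite $h$.

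**Rank Tables.** A *rank table* assigns a rank in $\{0,\dots,r,\infty\}$ to each triple of an agent in $C$, an index and an action. Each agent and index must have an action of rank 0, and each of $1,\dots,r$ must occur. Thus $r\le|C|h\kappa$. When a plan outputs an action, that action has rank 0 and the others have rank $\infty$.

A sequence of valuations, indexed by $n$, *fits* the table if there are a constant $\tau\ge1$ and numbers $t_1,\dots,t_r\in(0,1)$ depending on $n$ such that, with $t_0=1/2$ and for large $n$:

- actions of rank $\infty$ have probability 0;
- actions of finite rank $i$ have probability at least $t_i^\tau$, and at most $t_i$ if $i\ge1$;
- $\log t_{i-1}=o(\log t_i)$ for $1\le i\le r$.

We also put $t_{r+1}=0$. All asymptotic notation below refers to $n\to\infty$.

Every table is fitted by some sequence: give weight 1 to rank 0 and weight $2^{-n^i}$ to rank $i\ge1$, and normalize.

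Conversely, every sequence has a subsequence that fits some table. Pass to a subsequence on which the supports are constant and all probabilities converge. Give rank 0 to those with a positive limit. Among the positive probabilities that tend to 0, make all ratios of logarithms converge in $[0,\infty]$. Group them by finite positive ratios, and number the groups in order of increasing rarity.

**Arenas.** A table and a plan define a finite *arena*. Its vertices are the pairs $v=(s,m)$ of a CGS state and a plan state, and $v_0$ is the initial one. We assume that vertices carry priorities and that the coalition has the parity objective.

A *choice* is a pair $x=(v,b)$, where $b$ is an action profile of the opponents. An *edge* is a pair $(x,\alpha)$, where $\alpha$ is a profile for $C$ whose actions have finite rank at $m$. Its *source* is $v$. Its *successors* are the pairs $(s',m')$ such that $\delta(s,\alpha,b)(s')>0$ and the plan moves from $m$ to $m'$ on $\ell(s')$.

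Let $\alpha_{\ge i}$ be the restriction of $\alpha$ to the agents whose actions have rank at least $i$. For $1\le i\le r+1$, an *$i$-move* is a nonempty set

$$[x,S]_i=\{(x,\alpha):\alpha_{\ge i}=S\}.$$

Its successors are those of its edges. An $(r+1)$-move consists of all edges of a choice.

The *level* of an edge $(x,\alpha)$ is the least positive rank in $\alpha$, or $r+1$ if there is none. If the level is $i\le r$, the *parents* of the edge are the moves $[x,S']_i$, where $S'$ is obtained from $\alpha_{\ge i}$ by deleting one or more entries of rank $i$. Edges of level $r+1$ have no parents.

Let $\Lambda$ be a set of edges. An *$i$-trap in $\Lambda$* is a nonempty set of $i$-moves contained in $\Lambda$ such that every successor of these moves is the source of one of them, and the resulting graph is strongly connected. An $i$-move is *recurrent in $\Lambda$* if it belongs to an $i$-trap in $\Lambda$.

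An edge is much less likely than each of its parents. It should therefore matter only if all its parents can be repeated many times.

**Definition 4 (Certificate).** A *certificate* consists of a set $W$ of vertices containing $v_0$ and a set $\Lambda$ of edges with sources and successors in $W$, such that:

- **(C1)** every edge outside $\Lambda$ with source in $W$ has a parent that is not recurrent in $\Lambda$;
- **(C2)** the least priority in every $(r+1)$-trap in $\Lambda$ is even.

For the next two lemmas, fix an arena and a sequence of valuations that fits its table.

**Lemma 2.** *If there is a certificate, then for every $\gamma$ the probability of losing tends to 0, uniformly over all $\gamma$-adversaries.*

*Proof.* For fixed large $n$, all edges of a choice and all their successors have probability bounded away from 0. So almost surely the choices made infinitely often form an $(r+1)$-trap, and all its edges are taken. By (C2), almost every play that stays in $\Lambda$ is winning. It remains to bound the probability of leaving $\Lambda$.

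Redirect all edges outside $\Lambda$ to a new terminal vertex $\bot$. We first show that, for $i\le r$,

$$\text{the expected number of non-recurrent $i$-moves taken is at most }t_i^{-o(1)}.\tag{2}$$

Two $i$-traps with a common vertex have a union that is an $i$-trap. Partition $W$ into the vertex sets of the maximal $i$-traps and the remaining singletons. Recurrent moves stay within their class.

Give $\bot$ the number 0. The classes can then be numbered $1,\dots,N$ so that every non-recurrent $i$-move has a successor with a smaller number than its source. To see this, number them greedily. If the process got stuck, each remaining class would have a non-recurrent move with all successors in the remaining classes. Choose one such move per class, and take a bottom strongly connected component of the resulting graph on classes. Its chosen moves, together with the traps of its classes, form an $i$-trap in $\Lambda$. This contradicts their being non-recurrent.

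Condition on the past, on the adversary's decision, and on the $i$-move $[x,S]_i$ that is taken. The agents outside the domain of $S$ then draw independently among their actions of rank below $i$. By (1), every successor of the move has conditional probability at least $q=t_{i-1}^{O(1)}$.

Give the vertices numbered $j$ the potential $(q/2)^j\le1$. A recurrent move preserves the potential. A non-recurrent move at least doubles it in expectation, and so raises it by at least $(q/2)^N$. The expected number of such moves is therefore at most $(2/q)^N=t_i^{-o(1)}$. This proves (2).

Now let $e=(x,\alpha)\notin\Lambda$ have its source in $W$. By (C1), it has a level $i\le r$ and a non-recurrent parent $[x,S']_i$. Consider any step with choice $x$, and let $P$ be the probability that the agents in the domain of $S'$ play $S'$.

The parent has probability $\Omega(P)$, since every other agent plays an action of rank 0 with probability $\Omega(1)$. The edge $e$ has probability $O(t_i^{1/\gamma})P$, since it needs a further action of rank $i$. Summing over all steps and using (2), the probability of leaving $\Lambda$ through $e$ is at most $t_i^{1/\gamma-o(1)}$. This tends to 0, and there are finitely many edges. ∎

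**Lemma 3.** *If there is no certificate, then there are $\gamma$ and $\beta>0$ such that, for all large $n$, some $\gamma$-adversary makes the coalition lose with probability at least $\beta$.*

*Proof.* Let $\Lambda_0=\emptyset$, and let $\Lambda_{j+1}$ consist of the edges all of whose parents are recurrent in $\Lambda_j$. These sets increase to a fixed point $\Lambda^*$.

Let $W$ be the set of vertices reachable from $v_0$ along $\Lambda^*$. Then $W$, with the edges of $\Lambda^*$ whose source lies in $W$, satisfies (C1). So it violates (C2). Hence a path in $\Lambda^*$ leads from $v_0$ to an $(r+1)$-trap with odd least priority. We show that the adversary can follow this path.

Let $(x,\alpha)$ have level $i$, and put $S=\alpha_{\ge1}$. Let $\theta$ assign exponents at least 1, independent of $n$, to each agent's actions of rank below $i$. In the *ideal step* $(x,S,\theta)$, the choice is $x$ and the agents in the domain of $S$ play $S$. Every other agent independently draws an action $c$ of rank below $i$, with weight $p(c)^{\theta_c}$.

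**Claim.** *If $(x,\alpha)\in\Lambda^*$, then for all $\theta$ and $K\ge1$ there is a $\gamma$ with the following property for large $n$. From the source of $x$, some $\gamma$-adversary can play and then stop so that the last edge and successor are within total variation distance $t_i^K$ of the ideal step. Never stopping counts as an error.*

We use induction on the stage at which the edge enters $\Lambda^*$. If $i=r+1$, a single step with exponents $\theta$ is the ideal step.

Otherwise, all parents lie in $i$-traps whose edges entered earlier. Each move $[y,R]_i$ of these traps contains an edge $(y,\alpha')$ with $\alpha'_{\ge1}=R$. So the induction hypothesis applies to $(y,R)$. We use it with precision $K'=K+\tau|C|+1$ to build two procedures.

*Steering.* For a move $[y,R]_i$ of one of these traps, apply the hypothesis to $(y,R)$. Use exponent 1 on ranks below $i$ and exponent $K'$ on all other actions. Up to an error $O(t_i^{K'})$, the result is a step in which the latter actions are omitted. This idealized step belongs to $[y,R]_i$ and reaches each of its successors with probability at least $t_i^{o(1)}$.

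*Attempting.* Put $S^+=\alpha_{\ge i+1}$. The move $[x,S^+]_i$ is a parent, so the hypothesis applies to $(x,S^+)$. Use exponents $\theta$ on ranks below $i$, exponent 1 on the entries of $S$ of rank $i$, and exponent $K'$ on all other actions. Up to an error $O(t_i^{K'})$, the last group is again omitted.

In this idealized attempt, all entries of $S$ are played with probability at least $t_i^{\tau|C|}$. Conditional on that event, the step is exactly $(x,S,\theta)$, by independence. If the event fails, the edge taken belongs to a parent.

The adversary makes an attempt, and stops if all of $S$ is played. Otherwise the play is in the trap of a parent, and that trap contains the source of $x$. The adversary steers back along shortest paths in the trap and attempts again.

With the idealized procedures, a return takes at most $t_i^{-o(1)}$ calls in expectation. The whole process then takes at most $t_i^{-\tau|C|-o(1)}$ calls in expectation and ends with the ideal step. Couple the real and idealized processes call by call. They differ with probability at most

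$$t_i^{K'-\tau|C|-o(1)}\le t_i^K .$$

Only finitely many instances of the hypothesis are used, so one $\gamma$ suffices. This proves the claim.

Apply the claim with all exponents equal to 1 and $K=1$. The ideal step takes the given edge, and any given successor of it, with probability $\Omega(1)$, because the remaining actions have rank 0. So the adversary follows the whole path with probability $\Omega(1)$. It then picks the choices of the final trap uniformly at random. Almost surely, exactly the vertices of that trap are visited infinitely often, and the coalition loses. ∎

**Corollary 1.** *For a parity objective and finite $h$, the operator $\langle\!\langle C\rangle\!\rangle_h^{\mathrm{rob}}$ holds iff the arena of some rank table and some plan has a certificate.*

*Proof.* Given a certificate, apply Lemma 2 to a sequence that fits the table.

Conversely, take witnesses for $\gamma=n$ and $\varepsilon=1/n$. Pass to a subsequence that uses one plan and fits one table. For each fixed $\gamma$, its probability of losing tends to 0. By Lemma 3, there is a certificate. ∎

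It remains to search over plans of every size.

**Theorem 2.** *With fully informed opponents and finite $h$ written in unary:*

1. *model checking RNatPATL is EXPTIME-complete;*
2. *model checking $\langle\!\langle C\rangle\!\rangle_h^{\mathrm{rob}}\psi$, for an LTL formula $\psi$ over $\mathrm{AP}$, is 2EXPTIME-complete;*
3. *model checking RNatPATL\* is in 3EXPTIME.*

*Whenever an operator holds, a witnessing plan and rank table can be computed.*

*Proof.* First consider a parity objective with $d$ priorities on the states of $\mathcal G$. There are exponentially many rank tables, and we try each in turn.

*Trees.* Consider the tree with directions $\ell(\mathrm{St})$, whose nodes are the sequences of labels that follow the initial one. Annotate each node with an output of a plan, a set $W$ of CGS states, a set $\Lambda$ of edges $(s,b,\alpha)$, and a set of *marked* $i$-moves for each $i\le r$. The alphabet has exponential size. We impose three local conditions.

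- The set $W$ at the root contains the initial state.
- Each edge of $\Lambda$ has its source in $W$, and each of its successor states $s'$ lies in the set $W$ of the child in direction $\ell(s')$.
- Each edge outside $\Lambda$ with source in $W$ has a marked parent.

A regular annotated tree is generated by a finite machine with all states reachable, and this machine is a plan. Its annotation is a certificate if it also passes the following *tests*. Each test specifies allowed and marked moves, and requires that no trap of allowed moves contain a marked move.

- For each $i\le r$, the allowed moves are the $i$-moves contained in $\Lambda$, with the given marks.
- For each odd priority $j$, the allowed moves are the $(r+1)$-moves contained in $\Lambda$ whose source has priority at least $j$. Those whose source has priority $j$ are marked.

Conversely, every certificate gives such a regular tree, by marking all non-recurrent moves.

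*Tests as games.* At a vertex, Spoiler picks an allowed move, and loses if there is none. Verifier then picks a successor or lets Spoiler pick one. The round is *credited* if the move is marked or Verifier picked the successor. Spoiler wins if infinitely many rounds are credited.

In a finite arena, Spoiler wins from some vertex iff the test fails. Given a trap with a marked move, he stays in it and follows shortest paths to that move.

For the converse, this is a Büchi game, so he has a positional strategy that wins from all his winning vertices. All successors of its moves are winning, because Verifier may pick any of them. A bottom strongly connected component of these moves is a trap. It contains a marked move, since otherwise Verifier would win by always letting Spoiler pick.

*The automaton.* The winner of this game does not change when the arena is unfolded along the tree. An alternating co-Büchi tree automaton can therefore check the local conditions and check that Verifier wins every test from every vertex. Its state records a test, a CGS state and whether the last round was credited. It has $M=O(|\mathrm{St}|(r+d))$ states. By Corollary 1, the operator holds iff, for some table, this automaton accepts a regular tree.

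The automaton has an equivalent nondeterministic parity tree automaton with $2^{\mathrm{poly}(M)}$ states and $\mathrm{poly}(M)$ priorities (Muller and Schupp 1995). A nonempty parity tree automaton accepts a regular tree (Rabin 1972). Solving the emptiness parity game decides whether there is one, and constructs it, in time $2^{\mathrm{poly}(M,|\mathcal G|,h)}$.

*Upper bounds.* For (1) and (3), evaluate state subformulas from the inside out. For each operator, take the product of $\mathcal G$ with a deterministic parity automaton that reads the truth values of the immediate state subformulas. Keep the original labels, so that guards gain no information. This automaton has constant size for RNatPATL and doubly exponential size for RNatPATL\*. We obtain EXPTIME and 3EXPTIME respectively.

For (2), the parity automaton reads only labels. Its state is determined by the tree node and can be included in the plan. We therefore put its current priority into the annotation, so that $M$ is only exponential in $|\psi|$. After removing alternation, we intersect with a deterministic safety automaton of doubly exponential size that checks the annotated priorities. Emptiness is then decidable in doubly exponential time.

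*Lower bounds.* Take $h=0$ and a deterministic CGS with two agents. Then $\langle\!\langle a\rangle\!\rangle_0^{\mathrm{rob}}\psi$ says that a deterministic, finite-memory, observation-based strategy enforces $\psi$ on all plays. Sure winning is EXPTIME-hard for observable reachability goals under imperfect information (Chatterjee et al. 2007). It is 2EXPTIME-hard for LTL goals under perfect information (Alur, Henzinger, and Kupferman 2002). Finite memory suffices in both settings. ∎

## 7 Expressivity

The robust operator implies each operator with fixed tolerance and the same $h$. The latter operators form a strict hierarchy.

**Theorem 3.** *For every integer $\gamma\ge1$, there is a one-agent CGS with a state at which $\langle\!\langle a\rangle\!\rangle_1^\gamma\mathbf F\mathit{goal}$ holds and $\langle\!\langle a\rangle\!\rangle_\infty^{\gamma+1}\mathbf F\mathit{goal}$ fails.*

*Proof.* Build the CGS of Lemma 1 for tolerance $\gamma+1$, with $\mathrm{Ac}=\{0,1\}$, $A=\{1\}$ and $B=(1\,\mathrm{Ac}^*)^{\gamma^2+1}$. Every cost sequence has $w(B)=(\gamma^2+1)w(A)$. The constant sequence with $w_t(0)=0$ and $w_t(1)=1$ satisfies the inequality for $\gamma$. No sequence satisfies it for $\gamma+1$. ∎

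In the classical setting for limit-sure winning, however, robustness loses nothing.

**Theorem 4.** *Suppose that all states have distinct labels and that goal states are absorbing. Then $\langle\!\langle a\rangle\!\rangle_{|\mathrm{St}|}^{\mathrm{rob}}\mathbf F\mathit{goal}$ holds exactly at the states from which the single agent $a$ wins limit-surely with arbitrary strategies.*

*Proof.* The operator clearly implies limit-sure winning.

For the converse, we use the characterization of the limit-sure winning set $W$ by de Alfaro, Henzinger, and Kupferman (2007). The set $W$ can be ordered with the goal states first, and the actions at each other state can be ranked, with some action of rank 0, so that the following holds. For every non-goal $s\in W$ and opponent profile $b$, there is a finite rank $\rho(s,b)$ such that:

- some action of this rank has a successor earlier than $s$;
- all actions of rank at most $\rho(s,b)$ have all their successors in $W$.

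Use one lottery per non-goal state of $W$. Renumber the positive ranks, preserving their order at each state, so that those at each state exceed those at all earlier states. Let $\Lambda$ contain the edges of rank at most $\rho(s,b)$ and all edges at goal states.

An edge outside $\Lambda$, of rank $i$ at $s\in W$, has the single parent $[x,\emptyset]_i$. This parent has a successor earlier than $s$. Suppose it belongs to an $i$-trap, and let $s'$ be the earliest state of that trap. Then $s'$ is earlier than $s$. It is not a goal state, because goal states are absorbing.

All finite ranks at $s'$ are below $i$. So every $i$-move at $s'$ consists of all edges of a choice and has a still earlier successor, a contradiction. This proves (C1). Likewise, the earliest state of an $(r+1)$-trap must be a goal state. This proves (C2), with priority 0 on goal states and 1 elsewhere. Corollary 1 now applies. ∎

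## 8 Conclusion

Whether a fixed list of natural rules can be made arbitrarily reliable is undecidable, for exact probabilities and for every fixed integer tolerance. The cause is that calibrated probabilities can count. If the rules must work for every tolerance and use a given number of lotteries, the problem is decidable with no given bound on their complexity. For NatPATL goals and for LTL goals, it lies in the same complexity classes as sure winning under imperfect information.

Three questions remain open here. Theorem 2 needs a finite $h$; for $h=\infty$, trying each $h$ in turn gives only a semi-decision procedure. It also assumes fully informed opponents, and does not cover opponents restricted to natural strategies. Finally, our bounds for nested RNatPATL\* differ by one exponential.
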